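\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\z{{\bf z}}
\def\rho{{\varrho}}
\def\mm{{\bf M}}
\def\Prob{{\rm Prob}}
\def\KL{{\rm KL}}

\title{Note on sharp bounds for universal algorithms\\ in learning theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dziedziul and Wolnik proved that the regression estimator built from a partition of unity with $N$ elements and $m$ observations has mean square sample error $O(N/m)$. We determine the worst case of this error to first order. For responses bounded by $A$ and $N\le m$ it is $\frac4e A^2N/m$, and this value is an upper bound for all $N$ and $m$. Above this level the error has a subgaussian tail with an exponent that does not depend on $N$. A small change of the estimator lowers the constant $4/e$ to $1$, which is minimax optimal.
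\end{abstract}

{\bf Keywords:} nonparametric regression, learning theory, partition of unity, self-normalized average.

Mathematics Subject Classification: 68T05, 41A36, 62G05, 60E15.

\section{Introduction}

This note improves the main theorem of Dziedziul and Wolnik \cite{DW}. They extended the piecewise constant estimator of \cite{BCDDT} to an arbitrary partition of unity $\mm$ with $N$ elements and proved, in the notation recalled below, that
\begin{equation}\label{old}
E\|Q_{\mm}f_\rho-f_{\z}\|^2=O\Big(\frac Nm\Big),\qquad
\Prob\{\|Q_{\mm}f_\rho-f_{\z}\|>\eta\}\le 4Ne^{-\frac{3m\eta^2}{128A^2N}} .
\end{equation}
Their argument bounds the expectation by $5A^2N/m$. The inequality of Agapiou et al.\ for self-normalized importance sampling \cite[Theorem 2.1]{APSS}, applied to each coefficient, gives $4A^2N/m$. We show that the best constant is $4/e=1.4715\ldots$ (Theorem \ref{main}), and that a modified estimator attains the minimax constant $1$ (Theorem \ref{reg}). We then show that the sharp bound also holds with exponentially high probability (Theorem \ref{tail}):
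\[
\Prob\Big\{\|Q_{\mm}f_\rho-f_{\z}\|>2A\sqrt{\frac{N}{em}}+\eta\Big\}\le e^{-c_0m\eta^2/A^2},
\]
where $c_0>0$ is an absolute constant. So at confidence $1-\delta$ the order $N\log(N/\delta)/m$ given by (\ref{old}) for the squared error becomes $(N+\log(1/\delta))/m$.

More was known when $\mm$ consists of indicator functions. Then $f_{\z}$ is a least squares estimator, and the order $(N+\log(1/\delta))/m$ follows from the general theory \cite{BBM}. First order constants were obtained in \cite{AM,S} under conditions on the partition, the noise and the size of $N$. These arguments use the least squares structure, which is lost when the functions of $\mm$ overlap. We need no condition on $\mm$ or on the marginal measure.

\bigskip

We keep the setting of \cite{CS,DW}. Let $\rho$ be a Borel probability measure on $X\times Y$, where $X=[0,1]^d$ and $Y=[-A,A]$. Its marginal on $X$ is $\rho_X$, the norm of $L^2(X,\rho_X)$ is $\|\cdot\|$, and {\bf the regression function} is $f_\rho(x)=E(y|x)$. The sample $\z$ consists of $m$ independent points $z_j=(x_j,y_j)$ with law $\rho$. By a family we mean a collection $\mm=\{M_v\}_{v\in T}$ of $N=|T|$ measurable functions on $X$ with
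\begin{equation}\label{pu}
M_v\ge0,\qquad \sum_{v\in T}M_v=1 .
\end{equation}
Indicators of a partition, hat functions of a triangulation and B-splines are examples. Put
\[
\rho_v=EM_v(x),\qquad \alpha_v=E\,yM_v(x),\qquad c_v=\frac{\alpha_v}{\rho_v},
\]
\[
\rho_v(\z)=\frac1m\sum_{j=1}^mM_v(x_j),\qquad
\alpha_v(\z)=\frac1m\sum_{j=1}^my_jM_v(x_j),\qquad
c_v(\z)=\frac{\alpha_v(\z)}{\rho_v(\z)},
\]
with $0/0=0$. The approximation to $f_\rho$ and its estimator are
\[
Q_{\mm}f_\rho=\sum_{v\in T}c_vM_v,\qquad f_{\z}=\sum_{v\in T}c_v(\z)M_v .
\]
As in \cite{DW}, (\ref{pu}) and Jensen's inequality give
\begin{equation}\label{jen}
\|Q_{\mm}f_\rho-f_{\z}\|^2\le\sum_{v\in T}\rho_v|c_v(\z)-c_v|^2 .
\end{equation}
In all proofs we rescale to $A=1$ and omit the indices with $\rho_v=0$.

\bigskip

Define
\[
r(N,m)=\begin{cases}N/(em),& N\le m,\\ e^{-m/N},& N\ge m.\end{cases}
\]
Our main result is the following.

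\begin{theorem}\label{main}
For every family $\mm$, every $\rho$ and every $m\ge1$,
\[
E\|Q_{\mm}f_\rho-f_{\z}\|^2\le 4A^2r(N,m)\le\frac4e\cdot\frac{A^2N}{m}.
\]
The supremum of the left side over all $\rho$ and all families with $N$ elements is $(1-o(1))\,4A^2r(N,m)$ as $\min(N,m)\to\infty$.
\end{theorem}

The new step is a comparison of the weights $M_v(x_j)\in[0,1]$ with weights in $\{0,1\}$ having the same mean. Jensen's inequality does not give it, because the squared error of a ratio is not convex in the weights. We use instead the identity $S^{-2}=\int_0^\infty te^{-tS}dt$, a classical tool for self-normalized sums (see \cite{FJT}), and reduce the comparison to the following inequality. For integers $k\ge0$ and $0\le w\le1$ let
\[
f_{k,w}(t)=e^{-kt}\big[te^{-t}+(e^{-wt}-e^{-t})(1-kt)\big].
\]

\begin{lemma}\label{int}
Let $\omega:[0,\infty)\to[0,1]$ be such that $(1-\omega(t))/t^2$ is nonincreasing for $t>0$. Then for $k\ge1$ and $0\le w\le 1$,
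\[
\int_0^\infty \omega(t)f_{k,w}(t)\,dt\le\frac1{(k+1)^2}.
\]
\end{lemma}

\noindent{\sc Proof}. The case $w=1$ is clear, so let $w<1$ and $f=f_{k,w}$. We have
\begin{equation}\label{f}
f(t)=te^{-(k+1)t}\Big[1+\frac{e^{(1-w)t}-1}{t}\,(1-kt)\Big].
\end{equation}
The fraction increases with $t$. Hence $f$ changes sign exactly once, from plus to minus, at some $t_*$. Choose $L\in[t_*,\infty]$ with $1-\omega(t_*)=t_*^2/L^2$. Then $\omega(t)\le(1-t^2/L^2)_+$ for $t\le t_*$, and the reverse inequality holds for $t\ge t_*$. With $\Phi_w(t)=\int_0^tf$ it follows that
\[
\int_0^\infty\omega f\le\int_0^L\Big(1-\frac{t^2}{L^2}\Big)f(t)\,dt=\frac2{L^2}\int_0^Lt\,\Phi_w(t)\,dt ,
\]
where the case $L=\infty$ is understood as a limit. Call a function $\Psi$ \emph{admissible} if $\int_0^Lu(1-\Psi(u))\,du\ge0$ for all $L>0$. It suffices to show that $(k+1)^2\Phi_w$ is admissible.

Admissibility is preserved by dilating the argument, by averaging and by passing to a smaller function. The zero function is admissible, and so are
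\[
\Psi_1(u)=1-\Big(1+u-\frac{u^2}2\Big)e^{-u},\qquad \Psi_2(u)=2u^2e^{-u}.
\]
Indeed, for $\Psi_1$ the integral equals $\frac12(L^2+L^3)e^{-L}$. For $\Psi_2$ it equals
\[
\frac{L^2}{2}-12+2e^{-L}(L^3+3L^2+6L+6).
\]
The only local minimum of this expression in $(0,\infty)$ is at the larger root of $2L^2e^{-L}=1$, which exceeds $2.6$. Its value there is $L^2/2+L+6/L+6/L^2-9$. The last function increases for $L\ge2$ and is greater than $0.17$ at $L=2.6$.

\smallskip
\emph{Case 1: $k\ge2$, or $k=1$ and $1-w\le\log2$.} Let $C=k(e^{(1-w)/k}-1)$ be the value of the fraction in (\ref{f}) at $t=1/k$. Since the fraction increases,
\[
f(t)\le te^{-(k+1)t}[1+C(1-kt)]\qquad\text{for all }t.
\]
Integrating, we obtain with $u=(k+1)t$
\[
(k+1)^2\Phi_w(t)\le\theta\Psi_1(u)+\theta'\Psi_2(u),\qquad
\theta=1-C\,\frac{k-1}{k+1},\quad \theta'=\frac{Ck}{2(k+1)}-\frac\theta4 .
\]
Here $C\le k/(k-1)$ if $k\ge2$, and $C\le1$ if $k=1$. Therefore $0\le\theta\le1$ and
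\[
\theta+\theta'=\frac34+\frac{C(3-k)}{4(k+1)}\le1 .
\]
So $\theta\Psi_1+\max(\theta',0)\Psi_2$ is a convex combination of $\Psi_1$, $\Psi_2$ and $0$, which settles this case.

\smallskip
\emph{Case 2: $k=1$ and $1-w>\log 2$.} The function
\[
4\Phi_0(t)=4t(e^{-t}-e^{-2t})=\int_1^2\Psi_2(at)\,\frac{2\,da}{a^2}
\]
is admissible. Put $t_0=1.78$, so that $5.92<e^{t_0}<5.93<1+t_0+t_0^2$. For $t\le t_0$ and all $w\in[0,1]$,
\[
\frac{\partial\Phi_w(t)}{\partial w}=\int_0^tu(u-1)e^{-u}e^{-wu}du
\le e^{-w}\int_0^tu(u-1)e^{-u}du=e^{-w}\big[1-(1+t+t^2)e^{-t}\big].
\]
The last bracket vanishes at $0$, decreases on $[0,1]$, increases afterwards and is negative at $t_0$. Hence $\Phi_w\le\Phi_0$ on $[0,t_0]$. Moreover $e^{(1-w)t_0}>2^{1.78}>3.3$, so $f(t_0)<0$ by (\ref{f}). Thus for $t\ge t_0$
\[
4\Phi_w(t)\le4\Phi_0(t_0)<\frac{7.12\cdot4.92}{5.92^2}<1 .
\]
These two bounds show that $4\Phi_w$ is admissible. \hfill$\Box$

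\bigskip

Now fix $v$ and write
\[
W=M_v(x),\quad \xi=y-c_v,\quad p=\rho_v,\quad \lambda=mp,\quad \sigma^2=\frac{EW\xi^2}{p},\quad R=1+|c_v| .
\]
Then $EW\xi=0$, $|\xi|\le R$ and $\sigma^2\le1-c_v^2$. Let $W_j,\xi_j$ be the values of $W,\xi$ at $z_j$, and put
\[
S=\sum_{j=1}^mW_j,\qquad D=\sum_{j=1}^mW_j\xi_j,\qquad
F=\begin{cases}D^2/S^2,&S>0,\\ R^2,&S=0.\end{cases}
\]
We have $|c_v(\z)-c_v|^2\le F\le R^2$. Given $\z$, let $I_1,\dots,I_m\in\{0,1\}$ be independent with means $W_1,\dots,W_m$. Then $K=\sum_jI_j$ is binomial with parameters $m,p$, and $E(K|\z)=S$. Put
\[
B=\sigma^2E\big[K^{-1};\,K>0\big]+R^2\,\Prob\{K=0\}.
\]
If $W$ takes only the values $0$ and $1$, then $EF=B$. The next lemma shows that this is the worst case.

\begin{lemma}\label{comp}
We have $EF\le B$. More precisely, for every $\tau>0$,
\begin{equation}\label{c1}
E\big[F+(R^2-F)e^{-\tau S}\big]\le B+R^2(\lambda+\lambda^2)(1+\tau)e^{-\tau}.
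\end{equation}
Moreover
\begin{equation}\label{c2}
E\frac{D^2}{(S+1)^2}\le\sigma^2E\frac K{(K+1)^2}.
\end{equation}
\end{lemma}

\noindent{\sc Proof}. Let
\[
\varphi(t)=Ee^{-tW},\qquad \zeta(t)=\varphi(t)-pe^{-t},\qquad g(t)=EW\xi^2(e^{-tW}-e^{-t}).
\]
Then $\zeta\ge0$, $\zeta(0)=1-p$, $-\zeta'(t)=EW(e^{-tW}-e^{-t})\ge0$ and $0\le g\le-R^2\zeta'$. Since $EW\xi=0$, the Cauchy--Schwarz inequality gives
\[
\big(EW\xi e^{-tW}\big)^2=\big(EW\xi(e^{-tW}-e^{-t})\big)^2\le-g(t)\zeta'(t).
\]
Also $EW^2\xi^2e^{-tW}=p\sigma^2e^{-t}-g'(t)$. Expanding $D^2$ and using independence, we get
\[
E D^2e^{-tS}\le m(p\sigma^2e^{-t}-g')\varphi^{m-1}-m(m-1)g\zeta'\varphi^{m-2}.
\]
Let $i\in\{0,1\}$. Multiply by $te^{-it}$, integrate over $[0,\tau]$, and integrate the term containing $g'$ by parts. As $\varphi'-\zeta'=-pe^{-t}$, the right side becomes $-m\tau e^{-i\tau}g(\tau)\varphi(\tau)^{m-1}$ plus
\[
m\int_0^\tau e^{-it}\Big[p\sigma^2te^{-t}\varphi^{m-1}+g\big((1-it)\varphi^{m-1}-(m-1)pte^{-t}\varphi^{m-2}\big)\Big]dt .
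\]
Substitute $\varphi=\zeta+pe^{-t}$ and expand the powers. With $J_k(t)=m\binom{m-1}kp^k\zeta(t)^{m-1-k}$ the result is
\begin{equation}\label{exp}
\begin{split}
\int_0^\tau te^{-it}ED^2e^{-tS}dt\le{}&-m\tau e^{-i\tau}g(\tau)\varphi(\tau)^{m-1}\\
&+\sum_{k=0}^{m-1}\int_0^\tau J_k(t)\,E\big[W\xi^2f_{k+i,W}(t)\big]dt .
\end{split}
\end{equation}

We check that Lemma \ref{int} applies to $J_k$. The function $-\zeta'(t)/t=E\big[W\int_W^1e^{-at}da\big]$ is nonincreasing. Hence so is
\[
\frac{\zeta(0)-\zeta(t)}{t^2}=\int_0^1a\,\frac{-\zeta'(at)}{at}\,da .
\]
For $n\ge1$, the difference $\zeta(0)^n-\zeta(t)^n$ is $\zeta(0)-\zeta(t)$ times a nonnegative nonincreasing function. So $J_k=J_k(0)\,\omega_k$ with $\omega_k$ as in Lemma \ref{int}. (If $p=1$, then $\zeta=0$ and we take $\omega_k=1$.) Since $pJ_k(0)=(k+1)\Prob\{K=k+1\}$, we obtain for $k+i\ge1$
\begin{equation}\label{term}
\int_0^\infty J_k(t)\,E\big[W\xi^2f_{k+i,W}(t)\big]dt\le\sigma^2\,\frac{(k+1)\Prob\{K=k+1\}}{(k+i+1)^2}.
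\end{equation}
Taking $i=1$ and $\tau\to\infty$ in (\ref{exp}) proves (\ref{c2}).

Now let $i=0$. The term $k=0$ in (\ref{exp}) is
\[
\int_0^\tau m\zeta^{m-1}(p\sigma^2te^{-t}+g)\,dt\le\sigma^2\Prob\{K=1\}+R^2\big((1-p)^m-\zeta(\tau)^m\big).
\]
For $k\ge1$ we have $-f_{k,w}(t)\le kte^{-t}$, and $\sum_kkJ_k(0)=m(m-1)p$. So extending the integrals with $k\ge1$ to $[0,\infty)$ costs at most $\lambda^2\sigma^2(1+\tau)e^{-\tau}$ in total. By (\ref{term}),
\[
E\,D^2\!\int_0^\tau te^{-tS}dt\le B-R^2\zeta(\tau)^m-m\tau g(\tau)\varphi(\tau)^{m-1}+\lambda^2\sigma^2(1+\tau)e^{-\tau}.
\]
The left side of (\ref{c1}) is the expectation of
\[
D^2\int_0^\tau te^{-tS}dt+\tau FSe^{-\tau S}+R^2e^{-\tau S}.
\]
Since $FS\le\sum_jW_j\xi_j^2$, we have
\[
E\,\tau FSe^{-\tau S}\le m\tau g(\tau)\varphi(\tau)^{m-1}+\lambda\sigma^2\tau e^{-\tau}.
\]
Finally $Ee^{-\tau S}=\varphi(\tau)^m\le\zeta(\tau)^m+\lambda e^{-\tau}$. Adding the three estimates and using $\sigma^2\le R^2$ gives (\ref{c1}). Letting $\tau\to\infty$ gives $EF\le B$. \hfill$\Box$

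\begin{lemma}\label{num}
If $\lambda\le1$, then $\lambda B\le4\lambda e^{-\lambda}$. For all $\lambda$ we have $\lambda B\le\max\{4\lambda e^{-\lambda},\,1.47\}$.
\end{lemma}

\noindent{\sc Proof}. Let $\gamma=|c_v|$. Then $B\le E\phi(K)$, where $\phi(0)=(1+\gamma)^2$ and $\phi(k)=(1-\gamma^2)/k$ for $k\ge1$. If $\gamma\ge1/5$, the sequence $\phi$ is convex. Otherwise it is dominated by the convex sequence $\frac32,1,\frac12,\frac13,\ldots$

We use the classical fact that the expectation of a convex sequence does not decrease when $K$ is replaced by a Poisson variable with mean $\lambda$. (Replace the $I_j$ by Poisson variables one at a time, using $\phi(n+l)\ge\phi(n)+l(\phi(n+1)-\phi(n))$ for integers $n,l\ge0$.) Hence
\[
e^\lambda B\le\max\Big\{h+\frac32,\ \mu(h)\Big\},
\]
where
\[
h=\sum_{k\ge1}\frac{\lambda^k}{k\,k!},\qquad \mu(h)=\max_{0\le\gamma\le1}\big[(1-\gamma^2)h+(1+\gamma)^2\big].
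\]
The function $\mu$ is convex with slopes in $[0,1]$, and $\mu(2)=4$, $\mu(3)=9/2$. Therefore
\[
e^\lambda B\le\max\Big\{4,\ 3+\frac h2,\ h+\frac32\Big\}.
\]
For $\lambda\le1$ we have $h\le e-1<2$, and the first claim follows.

Next, $\lambda h=\sum_{n\ge2}\frac n{n-1}\frac{\lambda^n}{n!}\le2(e^\lambda-1-\lambda)$, whence
\[
\lambda e^{-\lambda}\Big(3+\frac h2\Big)\le1+(2\lambda-1)e^{-\lambda}\le1+2e^{-3/2}<1.47 .
\]
It remains to show that
\[
1.47e^\lambda-\lambda\Big(h+\frac32\Big)=1.47-0.03\lambda+\sum_{n\ge2}\Big(1.47-\frac n{n-1}\Big)\frac{\lambda^n}{n!}
\]
is positive. Drop the positive terms with $n\ge8$, divide by $\lambda^2$ and put $\lambda=2.8u$. What remains is at least
\[
0.1875u^{-2}-0.011u^{-1}-0.265-0.014u+0.044u^2+0.04u^3+0.023u^4+0.01u^5 .
\]
By $2u^{\pm1}\le1+u^{\pm2}$, this is at least
\[
0.168u^{-2}+0.037u^2+0.04u^3+0.023u^4+0.01u^5-0.2775 .
\]
Apply $u^n\ge1+n\log u$ to each power. The logarithms cancel, leaving $0.278-0.2775>0$. \hfill$\Box$

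\bigskip

\noindent{\sc Proof of Theorem \ref{main}}. Let $\kappa(\lambda)=\lambda e^{-\lambda}$ for $\lambda\le1$ and $\kappa(\lambda)=1/e$ for $\lambda\ge1$. This function is concave and $\kappa(0)=0$. So with $\lambda_v=m\rho_v$,
\begin{equation}\label{kap}
\sum_v\kappa(\lambda_v)\le N\kappa(m/N)=m\,r(N,m).
\end{equation}
Since $1.47<4/e$, Lemmas \ref{comp} and \ref{num} give $\lambda_vE|c_v(\z)-c_v|^2\le4\kappa(\lambda_v)$. The upper bound now follows from (\ref{jen}) and (\ref{kap}).

For the lower bound let $n=\lfloor(N-1)/2\rfloor$ and $p=1/\max(N,m)$. Take distinct points $u_0,u_1,\dots,u_{2n}\in X$. Give mass $p$ to each of $u_1,\dots,u_{2n}$ and the remaining mass to $u_0$. Let $y=1$ at $u_1,\dots,u_n$, let $y=-1$ at $u_{n+1},\dots,u_{2n}$, and let $y=0$ at $u_0$. For $1\le v\le2n$ let $M_v$ be $1-\delta$ at $u_v$, be $\delta/n$ at the $n$ points with the opposite response, and vanish elsewhere. Complete the family by $M_0=1-\sum_{v\ge1}M_v$, split into two equal halves if $N$ is even.

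Then $c_v=(1-2\delta)f_\rho(u_v)$ for $1\le v\le 2n$. Suppose that the sample misses $u_v$ but contains a point with the opposite response. This has probability at least $(1-p)^m-(1-np)^m$. In this case $c_v(\z)=-f_\rho(u_v)$, so $|Q_{\mm}f_\rho(u_v)-f_{\z}(u_v)|\to2$ as $\delta\to0$. Hence the supremum is at least
\[
4\cdot2np\,\big[(1-p)^m-(1-np)^m\big].
\]
As $\min(N,m)\to\infty$ we have $mp\le1$, $mp^2\to0$ and $mnp\to\infty$. So this bound is asymptotic to $4Npe^{-mp}=4r(N,m)$. \hfill$\Box$

\bigskip

In this example the estimator trusts observations of very small weight. The familiar device of adding a constant to the denominator prevents this. Let
\[
\tilde f_{\z}=\sum_{v\in T}\tilde c_v(\z)M_v,\qquad \tilde c_v(\z)=\frac{\alpha_v(\z)}{\rho_v(\z)+1/m}.
\]

\begin{theorem}\label{reg}
For every family $\mm$ and every $\rho$,
\[
E\|Q_{\mm}f_\rho-\tilde f_{\z}\|^2\le\frac{A^2N}{m+1}.
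\]
If $\mm$ consists of the indicators of $N$ nonempty sets, then every estimator $\hat f_{\z}$ satisfies
\[
\sup_\rho E\|Q_{\mm}f_\rho-\hat f_{\z}\|^2\ge\frac{A^2N}{(\sqrt m+\sqrt N)^2}.
\]
\end{theorem}

\noindent The two bounds agree to first order whenever $N=o(m)$.

\medskip

\noindent{\sc Proof}. We have $\tilde c_v(\z)-c_v=(D-c_v)/(S+1)$. Since $S=E(K|\z)$, Jensen's inequality gives $E(S+1)^{-2}\le E(K+1)^{-2}$. By (\ref{c2}) and the Minkowski and Cauchy--Schwarz inequalities,
\begin{align*}
E|\tilde c_v(\z)-c_v|^2&\le\bigg(\sigma\sqrt{E\frac K{(K+1)^2}}+|c_v|\sqrt{E\frac1{(K+1)^2}}\bigg)^2\\
&\le(\sigma^2+c_v^2)\,E\frac1{K+1}\le\frac1{(m+1)\rho_v}.
\end{align*}
The upper bound follows from the analogue of (\ref{jen}) for $\tilde f_{\z}$.

The lower bound is the beta prior argument of Hodges and Lehmann \cite{HL}. Place an atom of mass $1/N$ in each set, and let $y=\pm1$ there with mean $c_v$. Let the numbers $(1+c_v)/2$ be independent with law ${\rm Beta}(\nu/2,\nu/2)$, where $\nu=\sqrt{m/N}$. If $k$ observations fall on the $v$th atom, the expected posterior variance of $c_v$ is $\nu/((\nu+1)(\nu+k))$. This is convex in $k$, and $Ek=\nu^2$. So the Bayes risk is at least $(1+\nu)^{-2}$. \hfill$\Box$

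\bigskip

Suppose that $f_\rho$ belongs to the class ${\cal A}^s$ of \cite{DW}, so that for each $N$ some family with $N$ elements gives $\|f_\rho-Q_{\mm}f_\rho\|\le CN^{-s}$. For $N=\lceil m^{1/(1+2s)}\rceil$, Theorem \ref{main} gives the rate $m^{-s/(1+2s)}$ in mean square. The tail bound in (\ref{old}) loses a factor $\sqrt{\log m}$ against this rate. Our last theorem removes the loss, since (\ref{t2}) below yields
\[
\Prob\big\{\|f_\rho-f_{\z}\|>(C+4A)\,m^{-\frac s{1+2s}}+\eta\big\}\le e^{-m\eta^2/(4A^2)} .
\]

\begin{theorem}\label{tail}
There is an absolute constant $c_0>0$ such that for every family $\mm$, every $\rho$ and every $\eta>0$,
\begin{align}
\Prob\big\{\|Q_{\mm}f_\rho-f_{\z}\|>2A\sqrt{r(N,m)}+\eta\big\}&\le e^{-c_0m\eta^2/A^2},\label{t1}\\
\Prob\big\{\|Q_{\mm}f_\rho-f_{\z}\|>2A\sqrt{2N/m}+\eta\big\}&\le e^{-m\eta^2/(4A^2)}.\label{t2}
\end{align}
The factor $2$ in (\ref{t1}) cannot be decreased, whatever $c_0>0$ is. The constant $1/4$ in the exponent of (\ref{t2}) cannot be increased.
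\end{theorem}

The value of $c_0$ given by the proof is very small, and we do not know whether (\ref{t1}) holds with $c_0=1/4$.

We use three known inequalities, in which $\KL$ denotes relative entropy.
\begin{itemize}
\item Bretagnolle and Huber \cite{BH}: two probability measures at total variation distance $\Delta\in[0,1]$ satisfy $\Delta^2\le1-e^{-\KL}$.
\item Agrawal \cite[Theorem I.3]{Ag}: if $\tilde q$ is the empirical law of $m$ independent draws from a law $q$ on $k$ points, then for $0\le\theta<1$
\begin{equation}\label{ag}
Ee^{\theta m\KL(\tilde q\|q)}\le(1-\theta)^{-(k-1)}.
\end{equation}
\item Boucheron, Lugosi and Massart \cite[Theorem 2]{BLM}: let $G$ be a bounded function of $\z$, let $G^{(j)}$ be its value after $z_j$ is replaced by an independent copy $z_j'$, and let $V=\sum_jE[(G-G^{(j)})^2|\z]$. Then for $\theta,\beta>0$ with $\beta\theta^2<1$
\begin{equation}\label{es}
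\log Ee^{\theta(G-EG)}\le\frac{\beta\theta^2}{1-\beta\theta^2}\log Ee^{V/\beta}.
\end{equation}
\end{itemize}
Inequalities of the last type were applied to a single self-normalized average in \cite{KS}.

\medskip

\noindent{\sc Proof}. \emph{Step 1: proof of (\ref{t2}).} Define two probability vectors on $T\times\{+,-\}$ by
\[
q_{v,\pm}=\rho_v\frac{1\pm c_v}2,\qquad \hat q_{v,\pm}=\rho_v(\z)\frac{1\pm c_v(\z)}2,
\]
and put $H=\KL(\hat q\|q)$. Given $\z$, draw independently for each $j$ a symbol $(v,\pm)$ with probability $M_v(x_j)(1\pm y_j)/2$. Unconditionally the symbols are independent with law $q$, and their empirical law $\tilde q$ satisfies $E(\tilde q|\z)=\hat q$. Convexity of $\KL$ and (\ref{ag}) give
\begin{equation}\label{H}
Ee^{\theta mH}\le(1-\theta)^{-2N},\qquad 0\le\theta<1 .
\end{equation}

Let $k_v$ be the relative entropy of the law on $\{-1,1\}$ with mean $c_v(\z)$ with respect to the one with mean $c_v$. With the convention $0\cdot\infty=0$,
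\[
H=\sum_v\Big[\rho_v(\z)k_v+\rho_v(\z)\log\frac{\rho_v(\z)}{\rho_v}-\rho_v(\z)+\rho_v\Big].
\]
For fixed $k_v$, the minimum of the bracket over $\rho_v(\z)\ge0$ is $\rho_v(1-e^{-k_v})$. By the Bretagnolle--Huber inequality this is at least $\rho_v|c_v(\z)-c_v|^2/4$. So (\ref{jen}) gives $\|Q_{\mm}f_\rho-f_{\z}\|^2\le4H$.

For $t>0$ take $\theta=\sqrt t/(\sqrt{2N}+\sqrt t)$. Then $(1-\theta)^{-2N}\le e^{\sqrt{2Nt}}$, and Markov's inequality gives
\[
\Prob\{mH>(\sqrt{2N}+\sqrt t)^2\}\le e^{-t}.
\]
With $t=m\eta^2/4$ this is (\ref{t2}).

\smallskip
\emph{Step 2: a majorant with the sharp mean.} One observation of tiny weight can change many coefficients $c_v(\z)$ completely. We therefore pass to a Lipschitz majorant of the error. We attach the index $v$ to the quantities $S,D,F,R,\lambda$ where needed. Let $\varepsilon=10^{-4}$, and put $a_v=1$ if $\lambda_v\le\log3$ and $a_v=\varepsilon\lambda_v$ otherwise. In both cases $a_v\ge\varepsilon\lambda_v$. On the convex cone $\{(a,b):|b|\le R_va\}$ define the continuous function
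\[
G_v(a,b)=\lambda_v\Big[\frac{b^2}{a^2}\min\Big(1,\frac a{a_v}\Big)+R_v^2\Big(1-\frac a{a_v}\Big)_+\Big],\qquad G_v(0,0)=\lambda_vR_v^2 .
\]
Let $G=\sum_vG_v(S_v,D_v)$. Since $G_v(S_v,D_v)\ge\lambda_vF_v$, we have $G\ge m\|Q_{\mm}f_\rho-f_{\z}\|^2$. We claim that $EG_v(S_v,D_v)\le4\kappa(\lambda_v)$. By (\ref{kap}) this implies
\begin{equation}\label{EG}
EG\le4m\,r(N,m).
\end{equation}

Let first $\lambda\le\log3$. Then $G_v(a,b)\le\lambda[b^2/a+R^2(1-a)_+]$, and the right side is convex on the cone. The pair $(S,D)$ is the conditional mean of $(K,\sum_jI_j\xi_j)$ given $\z$. Given the $I_j$, the variables $\xi_j$ with $I_j=1$ are independent, centered and have variance $\sigma^2$. We use Jensen's inequality, and then $\Prob\{K=0\}\le e^{-\lambda}$, $\sigma^2\le R^2$ and $e^\lambda-1\le2$:
\begin{align*}
EG_v(S,D)&\le\lambda\big[\sigma^2\Prob\{K>0\}+R^2\Prob\{K=0\}\big]\le\lambda e^{-\lambda}(2\sigma^2+R^2)\\
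&\le\lambda e^{-\lambda}\big(4-(1-|c_v|)^2\big)\le4\kappa(\lambda).
\end{align*}

If $\lambda>\log3$, then $4\lambda e^{-\lambda}\le\frac43\log3<1.47$, so $\lambda B\le1.47$ by Lemma \ref{num}. For $\lambda\le200$ we have $(1-S/a_v)_+\le e^{-50S}$, and (\ref{c1}) with $\tau=50$ gives
\[
EG_v(S,D)\le1.47+4\lambda(\lambda+\lambda^2)\cdot51e^{-50}<1.471 .
\]
For $\lambda>200$, Lemma \ref{comp} and the Chernoff bound $\Prob\{S\le\lambda/2\}\le e^{-\lambda/8}$ give
\[
EG_v(S,D)\le\lambda EF+4\lambda e^{-\lambda/8}<1.471 .
\]
Since $1.471<4/e=4\kappa(\lambda)$, the claim is proved.

\smallskip
\emph{Step 3: increments of $G$.} Let $\partial G_v$ be the derivative in a direction $(1,\xi)$ with $|\xi|\le R\le2$. For $0<a<a_v$,
\[
|\partial G_v|=\frac\lambda{a_v}\Big|2\xi\frac ba-\frac{b^2}{a^2}-R^2\Big|\le\frac{16}\varepsilon ,
\]
and in this range either $\lambda\le2$ or $|a-\lambda|\ge\lambda/2$. For $a>a_v$,
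\[
|\partial G_v|=\frac{2\lambda|b|}{a^2}\Big|\xi-\frac ba\Big|\le\frac{8\lambda|b|}{a^2}\le\min\Big(\frac{16}\varepsilon,\frac{8|b|}{\varepsilon^2\lambda}\Big).
\]
So in both ranges
\begin{equation}\label{grad}
|\partial G_v|\le\frac{16}{\varepsilon^2}\min\Big(1,\frac{1+|a-\lambda|+|b|}\lambda\Big).
\end{equation}

Put $\Delta_v=m\sum_\pm|\hat q_{v,\pm}-q_{v,\pm}|$. Then $|S_v-\lambda_v|\le\Delta_v$. Also $|D_v|\le2\Delta_v$, because $D_v=m\sum_\pm(\pm1-c_v)(\hat q_{v,\pm}-q_{v,\pm})$. Remove $z_j$ from the sample and then insert $z_j'$. This moves $(S_v,D_v)$ along two segments in the cone, with directions of the above form, along which $a$ changes by $M_v(x_j)$ and $M_v(x_j')$. On these segments $|a-S_v|\le1$ and $|b-D_v|\le4$, so $1+|a-\lambda_v|+|b|\le6(1+\Delta_v)$. By (\ref{grad}), with $L=96/\varepsilon^2$,
\[
|G-G^{(j)}|\le L\sum_v\big(M_v(x_j)+M_v(x_j')\big)\ell_v,\qquad \ell_v=\min\Big(1,\frac{1+\Delta_v}{\lambda_v}\Big).
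\]
The Cauchy--Schwarz inequality and (\ref{pu}) now give
\begin{equation}\label{V}
V\le2L^2\sum_v(S_v+\lambda_v)\ell_v^2 .
\end{equation}
In particular $V\le4L^2m$.

We also need a bound in terms of $N$. We have $S_v+\lambda_v\le2(\lambda_v+1+\Delta_v)$ and $\ell_v\le2(1+\Delta_v)/(\lambda_v+1+\Delta_v)$. Hence
\[
(S_v+\lambda_v)\ell_v^2\le\frac{8(1+\Delta_v)^2}{1+\lambda_v+\Delta_v}\le8\Big(1+\frac{\Delta_v^2}{\lambda_v+\Delta_v}\Big).
\]
By Taylor's formula, $a\log(a/b)-a+b\ge(a-b)^2/(2(b+|a-b|))$ for $a\ge0$, $b>0$. Apply this to the pairs $(\hat q_{v,\pm},q_{v,\pm})$ and use the Cauchy--Schwarz inequality on the two signs. This gives $\sum_v\Delta_v^2/(\lambda_v+\Delta_v)\le2mH$. So by (\ref{V}),
\[
V\le16L^2(N+2mH).
\]
Let $\beta=64L^2$ and $n=\min(N,m)$. The two bounds on $V$, together with (\ref{H}) for $\theta=1/2$, yield
\[
\log Ee^{V/\beta}\le\min\Big(\frac m{16},\ \frac N4+N\log4\Big)\le2n .
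\]

\smallskip
\emph{Step 4: proof of (\ref{t1}).} By (\ref{es}), $\log Ee^{\theta(G-EG)}\le4\beta n\theta^2$ whenever $\beta\theta^2\le1/2$. For $t>0$ take $\theta=\min(1,\sqrt{t/n})/(4\beta)$. Markov's inequality gives
\[
\Prob\{G-EG>2\sqrt{nt}+t\}\le e^{-t/(4\beta)} .
\]
Let $t=m\eta^2$ and $r=r(N,m)$, and note that $mr\ge n/e$. On the event in (\ref{t1}) we have $G>m(2\sqrt r+\eta)^2$. So by (\ref{EG}),
\[
G-EG>4\sqrt{mrt}+t\ge2\sqrt{nt}+t .
\]
This proves (\ref{t1}) with $c_0=1/(4\beta)$.

\smallskip
\emph{Step 5: sharpness.} If (\ref{t1}) held with $2\theta$ in place of $2$ for some $\theta<1$, integration would give
\[
\big(E\|Q_{\mm}f_\rho-f_{\z}\|^2\big)^{1/2}\le2\theta\sqrt r+(c_0m)^{-1/2}.
\]
This contradicts Theorem \ref{main}, because $mr\to\infty$ as $\min(N,m)\to\infty$.

For (\ref{t2}) take two points $u_1,u_2$ with masses $p,1-p$ and responses $1,-1$. Let $M_1(u_1)=1$, $M_1(u_2)=\delta\in(0,1)$ and $M_2=1-M_1$. With probability $(1-p)^m$ all observations fall on $u_2$, and then $f_{\z}=-1$. As $\delta\to0$ we have $Q_{\mm}f_\rho(u_1)\to1$. So for each $\eta<2\sqrt p$ there is a $\delta$ such that for all large $m$ the left side of (\ref{t2}) is at least $(1-p)^m$. A constant $c$ in place of $1/4$ must therefore satisfy $4cp\le-\log(1-p)$. Letting $p\to0$ gives $c\le1/4$. \hfill$\Box$

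\end{document}
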